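\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Isoperimetry of dynamic risk measures in a Brownian filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharp form of Gaussian concentration is the isoperimetric inequality of Borell and Sudakov--Tsirelson. We ask whether it survives when Wiener measure is replaced by the risk measure of a backward stochastic differential equation (BSDE). The generator $g(z)\ge g(0)=0$ is deterministic, convex and $C^2$ along rays. For neighbourhoods in the variation norm, half-spaces of the terminal value can be extremal for all horizons and position sizes only if $g$ is the sum of a sublinear function and $|z|\pi(|z|)$ with $\pi$ concave. They are extremal if in addition $s^2\pi'(s)$ is convex. For $g=|z|^m$ the inequality thus holds exactly when $1\le m\le2$. For Lipschitz $g$ it holds exactly when the risk measure is coherent. For Cameron--Martin neighbourhoods it holds exactly when $g$ has the above form with $\pi$ linear. We also obtain an isoperimetric inequality for the $L^p$-cost of steering Brownian motion into a set, for every $1<p<\infty$, and optimal stop-loss bounds for Lipschitz losses when $\pi$ is concave.

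\medskip\noindent
\textbf{AMS classification:} 60E15, 60H30, 91G70, 35K55.\\
\textbf{Keywords:} dynamic risk measures, BSDEs, Gaussian isoperimetry, concentration inequalities, liquidity risk, superquadratic growth.
\end{abstract}

\section{Introduction}

Let $P$ be the Wiener measure on $\Omega=C_0([0,T],\R^d)$, with canonical process $W$ and completed filtration $(\F_t)$. This paper is about implications of the form
\begin{equation}\label{iso}
\rho_T(\lambda 1_A)\ge\rho_T(\lambda 1_H)\quad\Longrightarrow\quad\rho_T(\lambda 1_{A^r})\ge\rho_T(\lambda 1_{H^r}).
\end{equation}
Here $\rho_T$ is a risk measure, $\lambda>0$ is the size of a position, $A$ is an event, $H$ is a half-space, and the superscript denotes the $r$-neighbourhood. For $\rho_T=E$ this is the Gaussian isoperimetric inequality of Borell \cite{Bor} and Sudakov and Tsirelson \cite{ST}. For a risk measure it says that, among all digital losses requiring the same capital, the half-space is the least sensitive to perturbations of the path. It also gives optimal deviation bounds for Lipschitz losses.

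Concentration for risk measures was introduced by Lacker \cite{Lac}, in the form of upper bounds on the liquidity risk profile $\lambda\mapsto\rho_T(\lambda X)$. Tangpi \cite{Tan} studied such bounds for time-consistent risk measures in a Brownian filtration, and this is our starting point. Bayraktar and Lim \cite{BL} extended them to stochastic integrals, and Bartl and Tangpi \cite{BT} proved functional inequalities for the laws of solutions of BSDEs. These results are deduced from inequalities for ordinary probability measures. Such a reduction is not available for \eqref{iso}, since $\rho_T(\lambda1_A)$ is in general neither additive in $A$ nor a function of $P(A)$; compare \cite{KS}. To our knowledge, \eqref{iso} was known only where it restates the Gaussian inequality, as it does for the entropic risk measure.

Throughout, the generator $g:\R^d\to[0,\infty)$ satisfies:
\begin{itemize}
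\item[(A1)] $g$ is convex and $g(0)=0$;
\item[(A2)] for every unit vector $e$, the function $G_e(s):=g(se)$ is $C^2$ on $(0,\infty)$.
\end{itemize}
No growth condition is imposed. For a bounded predictable process $q$, let $Q^q$ be the measure under which $W-\int q\,dt$ is a Brownian motion. With $g^*$ the convex conjugate of $g$, put
\begin{equation}\label{rho}
\rho_T(X):=\sup_q\big(E_{Q^q}[X]-\alpha(q)\big),\qquad\alpha(q):=E_{Q^q}\Big[\int_0^Tg^*(q_t)\,dt\Big],\qquad X\in L^2 .
\end{equation}
This is the dual form of the dynamic risk measure with generator $g$, evaluated at time zero; see \cite{RG,DHB,DKRT}. It is convex, increasing, cash-additive and continuous from below.

For $h$ in the Cameron--Martin space $\mathcal H$, let $\|h\|_1:=\int_0^T|\dot h_t|\,dt$, and put
\[
A^r:=\{\omega+h:\ \omega\in A,\ h\in\mathcal H,\ \|h\|_1<r\}.
\]
If $A$ is Borel, then $A^r$ is analytic and hence $P$-measurable. A \emph{terminal half-space} is a set $H=\{a+e\cdot W_T>0\}$ with $a\in\R$ and $|e|=1$. Its neighbourhood is $H^r=\{a+r+e\cdot W_T>0\}$. Since $\sup_t|h_t|\le\|h\|_1$, \eqref{iso} implies the same statement for uniform neighbourhoods.

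\begin{definition}
The risk measure $\rho=(\rho_T)_{T>0}$ is \emph{isoperimetric} if \eqref{iso} holds for all $T,\lambda,r>0$, all Borel sets $A$ and all terminal half-spaces $H$.
\end{definition}

The relevant generators turn out to be those of the form
\begin{equation}\label{form}
g(z)=\sigma(z)+|z|\,\pi(|z|),
\end{equation}
where $\sigma\ge0$ is sublinear and $\pi$ is continuous and nondecreasing with $\pi(0)=0$. Thus $\sigma$ is a proportional charge on the exposure $z$, and $\pi$ is a surcharge per unit of exposure. Our main result reads as follows.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\rho$ is isoperimetric, then $g$ has the form \eqref{form} with $\pi$ concave.
\item[(ii)] If $g$ has the form \eqref{form} with $\pi$ concave and $s^2\pi'(s)$ convex, then $\rho$ is isoperimetric.
\item[(iii)] If $g$ is Lipschitz, then $\rho$ is isoperimetric if and only if $g$ is sublinear.
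\end{itemize}
In particular, among generators for which every $sG_e''(s)$ is nondecreasing, the condition in (i) is necessary and sufficient. For $g(z)=|z|^m$ with $m\ge1$, $\rho$ is isoperimetric if and only if $m\le2$.
\end{theorem}

Proposition \ref{crit} gives a less explicit criterion which is necessary and sufficient under (A1) and (A2) alone. Although \eqref{iso} fails for $m>2$, its limit $\lambda\to\infty$ holds for every $m>1$. More generally, this limit holds for \eqref{form} whenever $s^2\pi'(s)$ is convex and the half-space has finite steering cost (Theorem \ref{cost}). For Cameron--Martin neighbourhoods, \eqref{iso} holds if and only if $g$ has the form \eqref{form} with $\pi$ linear (Theorem \ref{CM}).

The proofs are based on the \emph{slope function} of a one-dimensional claim, which is its delta written as a function of its risk. A stopping argument under the optimal measure in \eqref{rho} reduces \eqref{iso} to a differential inequality for this function. We verify that inequality by maximum principles, and we use travelling waves to show when it fails. Section \ref{sec2} carries this out. Section \ref{sec3} treats steering costs, deviation inequalities and Cameron--Martin neighbourhoods.

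\section{Isoperimetry of dynamic risk measures}\label{sec2}

\paragraph{2.1 Lipschitz claims and BSDEs.}
A claim $X\in L^2$ is \emph{$L$-Lipschitz} if $|X(\omega+h)-X(\omega)|\le L\|h\|_1$ for all $\omega\in\Omega$ and $h\in\mathcal H$. It is \emph{smooth} if it is a $C_b^\infty$ function $f$ of the increments of $W$ over a dyadic partition. In that case the Malliavin derivative $D_tX$ is the gradient of $f$ in the increment containing $t$.

Every $L$-Lipschitz claim is an $L^2$-limit of smooth claims with $|D_tX|\le L$. To see this, truncate, condition on the dyadic increments, and mollify. Since $W$ is the sum of its piecewise linear interpolation and an independent process, conditioning produces a function $f$ with $|f(x)-f(x')|\le L\sum_k|x_k-x_k'|$.

We use the following facts from \cite[Section 2 and Proposition 5.3]{EPQ}. If $\hat g$ is Lipschitz and $\xi\in L^2$, the equation
\begin{equation}\label{bsde}
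-dY_t=\hat g(Z_t)\,dt-Z_t\cdot dW_t,\qquad Y_T=\xi,
\end{equation}
has a unique square-integrable solution. The process $Y$ is monotone in $\xi$. The solution is stable under $L^2$-convergence of $\xi$ and uniform convergence of $\hat g$. Suppose further that $\hat g$ is smooth with bounded derivatives, and that $\xi=\varphi(X+b)$ with $X$ smooth, $\varphi\in C^2$ and $b\in\R$. Then, with $Q:=Q^{\nabla\hat g(Z)}$,
\begin{equation}\label{deriv}
\partial_bY_0=E_Q[\varphi'(X+b)],\qquad Z_t=E_Q[\varphi'(X+b)D_tX\,|\,\F_t].
\end{equation}
The bound on $Z$ in the next lemma is well known, see \cite{CN}.

\begin{lemma}\label{lip}
Let $\xi$ be $L$-Lipschitz, and let $\hat g$ be a Lipschitz function equal to $g$ on $\{|z|\le L\}$. Then the solution of \eqref{bsde} satisfies $|Z|\le L$ and $Y_0=\rho_T(\xi)$. In particular, $\rho_T$ is $L^2$-continuous on the set of $L$-Lipschitz claims.
\end{lemma}

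\begin{proof}
For a smooth generator and a smooth claim, $|Z|\le L$ by \eqref{deriv}. The general case follows by stability. For bounded $q$ we therefore have
\[
Y_0=E_{Q^q}\Big[\xi+\int_0^T\big(g(Z_t)-q_t\cdot Z_t\big)\,dt\Big]\ge E_{Q^q}[\xi]-\alpha(q).
\]
Equality holds for a measurable selection $q_t\in\partial g(Z_t)$, which is bounded.
\end{proof}

\paragraph{2.2 Slope functions.}
Fix a unit vector $e$ and put
\[
G:=G_e,\qquad\pi(s):=\frac{G(s)}s-G'(0+),\qquad K(s):=sG'(s)-G(s)=s^2\pi'(s).
\]
This notation agrees with \eqref{form} when $g$ has that form. Since $K'(s)=sG''(s)$, the function $K$ is nondecreasing. It is continuous on $[0,\infty)$ with $K(0)=0$.

A \emph{payoff} is a nondecreasing, nonconstant Lipschitz function $\psi:\R\to\R$. Its \emph{value function} is $u(t,x):=\rho_t(\psi(x+e\cdot W_t))$. If $\psi$ is $L$-Lipschitz, then $w:=u_x$ takes values in $[0,L]$. By Lemma \ref{lip} and It\^o's formula, $u$ is the solution of
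\begin{equation}\label{pde}
\partial_tu=\tfrac12u_{xx}+G(u_x),\qquad u(0,\cdot)=\psi .
\end{equation}
With $S_t$ the heat semigroup, Duhamel's formula $u=S_t\psi+\int_0^tS_{t-s}G(w(s,\cdot))\,ds$ gives
\begin{equation}\label{duh}
|u-S_t\psi|\le tG(L),\qquad|w-S_t\psi'|\le2\sqrt t\,G(L).
\end{equation}
It also shows that $w$ is uniformly H\"older continuous on $[t_0,t_1]\times\R$ for $0<t_0<t_1$. Moreover $\partial_tw=\frac12w_{xx}+G'(w)w_x$. By the strong maximum principle and Schauder estimates \cite{LSU}, $w$ is positive and locally $C^{1+\beta/2,2+\beta}$ for $t>0$, for some $\beta\in(0,1)$. This regularity extends to $t=0$ if $\psi'$ is positive and locally $C^{2+\beta}$.

Hence $u(t,\cdot)$ is a diffeomorphism of $\R$ onto $I:=(\inf\psi,\sup\psi)$ for $t>0$. We define the \emph{slope function} $J:(0,\infty)\times I\to(0,\infty)$ by
\[
J(t,u(t,x))=u_x(t,x).
\]
Substituting $w_x=JJ_y$, $w_{xx}=J^2J_{yy}+JJ_y^2$ and $\partial_tw=\partial_tJ+J_y\partial_tu$ in the equation for $w$ gives
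\begin{equation}\label{J}
\partial_tJ=\tfrac12J^2J_{yy}+K(J)J_y .
\end{equation}
The H\"older estimate has two consequences. First, $J$ extends continuously by $0$ to the finite endpoints of $I$. Second, if value functions with a common Lipschitz bound converge pointwise to a value function, then their slope functions converge pointwise.

The \emph{ramp} with slope $L$ and range $I$ is the payoff which maps $x$ to the point of $\bar I$ nearest to $Lx$. For $I=(0,\infty)$, $(-\infty,0)$ and $(0,\lambda)$ we call it the \emph{call} $Lx^+$, the (short) \emph{put} $-Lx^-$ and the \emph{call spread}, respectively. The next lemma is a form of the steepness argument of Kolmogorov, Petrovskii and Piskunov \cite{KPP}.

\begin{lemma}\label{steep}
Let $J$ be the slope function of the ramp $\psi$ with slope $L$ and range $I$. Let $\tilde J$ be that of an $L$-Lipschitz payoff $\tilde\psi$ with values in $\bar I$. Then $\tilde J\le J$ wherever $\tilde J$ is defined. In particular, $\partial_tJ\le0$.
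\end{lemma}

\begin{proof}
Suppose $\tilde J(t,y)>J(t,y)$. After translating $\tilde\psi$, we have $u(t,x)=\tilde u(t,x)=y$ for some $x$. The difference $v:=u-\tilde u$ then satisfies $v(t,x_1)>0>v(t,x_2)$ for some $x_1<x<x_2$. It solves $\partial_tv=\frac12v_{xx}+bv_x$ with $b$ bounded and measurable.

Along a weak solution of $d\xi_s=b(t-s,\xi_s)\,ds+dB_s$, the process $v(t-s,\xi_s)$ is a continuous martingale. If it starts away from $0$, then with positive probability it does not reach $0$ on $[0,t]$. So there are continuous paths starting from $x_1$ and $x_2$ along which $v$ stays positive and negative, respectively. They cannot meet. Their endpoints $x_1'<x_2'$ thus satisfy $\psi(x_1')>\tilde\psi(x_1')$ and $\psi(x_2')<\tilde\psi(x_2')$. This is impossible, because to the right of $x_1'$ the ramp rises with slope $L$ until it reaches $\sup I$.

The last claim follows by taking $\tilde\psi=u(\delta,\cdot)$ with $\delta>0$.
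\end{proof}

We also need the value function of the \emph{digital} of height $\lambda$,
\[
U(t,x):=\rho_t\big(\lambda1_{\{x+e\cdot W_t>0\}}\big).
\]
If $u_L$ is the value function of the call spread, then
\begin{equation}\label{sand}
u_L(t,x)\le U(t,x)\le u_L(t,x+\lambda/L).
\end{equation}
For $u=u_L$ one computes
\[
\big(\partial_t-\tfrac12\partial_{xx}-G'(w)\partial_x\big)(u^2+tw^2)=-2uK(w)-tw_x^2\le0 .
\]
The maximum principle gives $w\le\lambda/\sqrt t$, a bound of the type found in \cite{DHB}. So $u_L(t,\cdot)\to U(t,\cdot)$ uniformly as $L\to\infty$. For $s>0$, the function $U(s,\cdot)$ is a payoff with value function $U(s+\cdot,\cdot)$. Thus $U$ has a slope function on $(0,\infty)\times(0,\lambda)$. It is the increasing limit of those of the call spreads, and it satisfies \eqref{J} and $\partial_tJ\le0$.

\begin{lemma}\label{conc}
If $K$ is convex, the slope functions of call spreads, digitals and puts are concave in $y$.
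\end{lemma}

\begin{proof}
Digitals and puts are limits of call spreads, up to translations in $x$ and $y$. So it suffices to treat a call spread $\psi$. We use a concavity function in the manner of Korevaar \cite{Kor}; see also \cite{GK}. For $y_1,y_2\in[0,\lambda]$ and $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$, put $y_0:=\mu_1y_1+\mu_2y_2$ and
\[
\Gamma:=\mu_1J(t,y_1)+\mu_2J(t,y_2)-J(t,y_0).
\]

We first show that $\sup\Gamma(t,\cdot)\to0$ as $t\downarrow0$. Let $J^0$ be the slope function of $S_t\psi$. The function $S_t\psi'$ is log-concave by Pr\'ekopa's theorem \cite{Pre}, and $J^0_y=(\log S_t\psi')_x$ at corresponding points. So $J^0(t,\cdot)$ is concave. Also $|\partial_y(J^0)^2|=2|(S_t\psi')_x|\le2L/\sqrt t$. At $y=u(t,x)$, \eqref{duh} therefore yields
\[
|J(t,y)-J^0(t,y)|\le|w-S_t\psi'|+|J^0(t,S_t\psi)-J^0(t,u)|\le2\sqrt t\,G(L)+\big(2L\sqrt t\,G(L)\big)^{1/2},
\]
which proves the claim.

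Suppose that $\Gamma$ is positive somewhere at time $t_1$. For small $\eta>0$, the function $\Gamma-\eta t$ then attains a positive maximum over $0<t\le t_1$ and all $y_i,\mu_i$. At this point $\partial_t\Gamma\ge\eta$, and we may assume $y_1<y_0<y_2$. Write $J_i:=J(t,y_i)$, and let $p$ be the slope of the line through $(y_1,J_1)$ and $(y_2,J_2)$.

Varying $y_0$ with $y_1,y_2$ fixed gives $J_y(t,y_0)=p$ and $J_{yy}(t,y_0)\ge0$. Varying $y_1$ or $y_2$ with $y_0$ fixed shows that the line lies above the graph of $J(t,\cdot)$. So $J_y=p$ and $J_{yy}\le0$ at each of $y_1,y_2$ that lies in $(0,\lambda)$. By \eqref{J},
\[
\partial_tJ_0\ge pK(J_0),\qquad\partial_tJ_i\le pK(J_i)\quad(i=1,2).
\]
The second inequality also holds if $y_i\in\{0,\lambda\}$, since both sides then vanish.

If $p\le0$, we obtain
\[
\partial_t\Gamma\le p\big(\mu_1K(J_1)+\mu_2K(J_2)-K(J_0)\big)\le0,
\]
because $K$ is convex and nondecreasing and $\mu_1J_1+\mu_2J_2>J_0$. If $p>0$, then $\partial_tJ_0\ge0$, while $\partial_tJ_1,\partial_tJ_2\le0$ by Lemma \ref{steep}. Again $\partial_t\Gamma\le0$. Both cases contradict $\partial_t\Gamma\ge\eta$.
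\end{proof}

For a slope function $J=J(t,y)$ and $z\ge0$, define
\[
\Pi(t,y,z):=\tfrac12(J^2-z^2)J_{yy}+\big(K(J)-K(z)\big)J_y .
\]
The property that governs isoperimetry is
\begin{equation}\label{C}
\Pi(t,y,z)\le0\qquad\text{for all }t>0,\ y\in I,\ 0\le z\le J(t,y).\tag{C}
\end{equation}
By \eqref{J} and $K(s)=s^2\pi'(s)$, we have for $z>0$
\begin{equation}\label{id}
\Pi(t,y,z)=\Big(1-\frac{z^2}{J^2}\Big)\partial_tJ+z^2\big(\pi'(J)-\pi'(z)\big)J_y .
\end{equation}

\begin{lemma}\label{suff}
Condition \eqref{C} holds for calls if $\pi$ is concave, for puts if $K$ is convex, and for digitals if $\pi$ is concave and $K$ is convex.
\end{lemma}

\begin{proof}
At points where $J_y\ge0$, concavity of $\pi$ gives $\Pi\le0$, by \eqref{id} and $\partial_tJ\le0$. At points where $J_y\le0$, convexity of $K$ gives $\Pi\le0$ for puts and digitals, by Lemma \ref{conc} and the definition of $\Pi$. This settles digitals. For a call, $u(t,\cdot)$ is convex because $\rho_t$ is convex and increasing, so $J_y\ge0$ everywhere. For a put, $J(t,\cdot)$ is concave and positive on $(-\infty,0)$, so $J_y\le0$ everywhere.
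\end{proof}

\paragraph{2.3 Isoperimetric inequalities.}
We now pass from one dimension to arbitrary path-dependent claims.

\begin{proposition}\label{transfer}
Let $g$ have the form \eqref{form}. Let $u$ be the value function of a payoff or a digital whose slope function satisfies \eqref{C}. Then, for every $1$-Lipschitz claim $X$, every $a\in\R$ and all $s,T,r>0$,
\begin{equation}\label{cross}
\rho_T\big(u(s,X)\big)\ge u(s+T,a)\quad\Longrightarrow\quad\rho_T\big(u(s,X+r)\big)\ge u(s+T,a+r).
\end{equation}
For a payoff this also holds with $s=0$.
\end{proposition}

\begin{proof}
Assume first that $s>0$ and that $X$ is smooth with $|D_tX|\le1$. Let $L$ be the Lipschitz constant of $u(s,\cdot)$. Take a Lipschitz function equal to $g$ on $\{|z|\le L+1\}$, mollify it at scale $1/n$, and subtract a constant to obtain $g_n$ with $g_n(0)=0$. By Euler's identity for $\sigma$, we have $z\cdot\nabla g(z)-g(z)=K(|z|)$ for almost every $z$. As $K$ is continuous and $\nabla g$ is locally bounded,
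\[
K_n(z):=z\cdot\nabla g_n(z)-g_n(z)\longrightarrow K(|z|)\quad\text{uniformly on }\{|z|\le L\}.
\]

For $b\in[0,r]$, let $(Y,Z)$ solve \eqref{bsde} with generator $g_n$ and $\xi=u(s,X+b)$. Since $X$ is bounded and $g_n(0)=0$, the process $Y$ stays in a compact subset of $I$ that does not depend on $n$ or $b$. Let $Q$ be as in \eqref{deriv}, with Brownian motion $W^Q$, and put $R_t:=E_Q[u_x(s,X+b)\,|\,\F_t]$. Then
\[
\partial_bY_0=R_0,\qquad|Z_t|\le R_t\le L,\qquad R_T=J(s,Y_T),\qquad dY_t=K_n(Z_t)\,dt+Z_t\cdot dW^Q_t .
\]
Consider the bounded continuous process
\[
N_t:=J(s+T-t,Y_t)-R_t,\qquad N_T=0 .
\]
By It\^o's formula and \eqref{J}, its drift under $Q$ is
\[
-\partial_tJ+\tfrac12|Z_t|^2J_{yy}+K_n(Z_t)J_y=-\Pi(s+T-t,Y_t,|Z_t|)+o(1),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $t$, $\omega$ and $b$. Whenever $N_t>0$ we have $|Z_t|\le R_t<J(s+T-t,Y_t)$, so by \eqref{C} the drift is at least $-o(1)$. Stopping $N$ at the first time it is nonpositive shows that $N_0\le o(1)$. That is,
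\begin{equation}\label{bob}
\partial_bY_0\ge J(s+T,Y_0)-o(1).
\end{equation}
So $b\mapsto u(s+T,\cdot)^{-1}(Y_0)$ has derivative at least $1-o(1)$. By Lemma \ref{lip} and stability, $Y_0\to\rho_T(u(s,X+b))$ as $n\to\infty$. Integrating over $[0,r]$ and passing to the limit gives \eqref{cross}.

For a general $X$, replace $a$ by $a-\eps$. This makes the hypothesis of \eqref{cross} strict. By Lemma \ref{lip} it then holds for all sufficiently close smooth approximations of $X$, and the conclusion passes to the limit. Now let $\eps\downarrow0$. The case $s=0$ follows in the same way, since $u(s,\cdot)\to\psi$ uniformly as $s\downarrow0$.
\end{proof}

\begin{proposition}\label{crit}
The risk measure $\rho$ is isoperimetric if and only if $g$ has the form \eqref{form} and the digitals of all heights satisfy \eqref{C}.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Let $H=\{a+e\cdot W_T>0\}$ and suppose $\rho_T(\lambda1_A)\ge U(T,a)$. The claim
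\begin{equation}\label{dist}
X(\omega):=-\min\big(r,\ \inf\{\|h\|_1:\omega-h\in A\}\big)
\end{equation}
is $1$-Lipschitz, vanishes on $A$ and equals $-r$ outside $A^r$. Fix $0<\eps<r/2$. By \eqref{sand},
\[
\eta_s:=\max\big(\lambda-U(s,\eps),\,U(s,-\eps)\big)\to0\quad\text{as }s\downarrow0 .
\]
We have $U(s,X+\eps)\ge\lambda1_A-\eta_s$ and $U(s,X+r-\eps)\le\lambda1_{A^r}+\eta_s$. For small $s$, the first inequality gives
\[
\rho_T(U(s,X+\eps))\ge U(T,a)-\eta_s\ge U(s+T,a-\eps).
\]
Proposition \ref{transfer} and the second inequality then give $\rho_T(\lambda1_{A^r})+\eta_s\ge U(s+T,a+r-3\eps)$. Let $s\downarrow0$ and then $\eps\downarrow0$.

\emph{Necessity.} Fix $e$, $\lambda$ and $t,\theta>0$. For $\delta>0$ and $T=t+\delta$, consider the sets
\begin{equation}\label{two}
A_x:=\{x+\theta\,e\cdot W_\delta+e\cdot(W_T-W_\delta)>0\}.
\end{equation}
Let $\tilde u$ solve $\partial_\delta\tilde u=\frac12\theta^2\tilde u_{xx}+G(\theta\tilde u_x)$ with $\tilde u(0,\cdot)=U(t,\cdot)$. This is \eqref{pde} after a rescaling of $x$. Then $\rho_T(\lambda1_{A_x})=\tilde u(\delta,x)$. Indeed, the corresponding identity for call spreads follows from It\^o's formula on $[0,\delta]$ and $[\delta,T]$ and Lemma \ref{lip}, and we let $L\uparrow\infty$.

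The slope function $\tilde J$ of $\tilde u$ is $C^{1,2}$ up to $\delta=0$, where it equals $J(t,\cdot)$. It solves $\partial_\delta\tilde J=\frac12\theta^2\tilde J^2\tilde J_{yy}+K(\theta\tilde J)\tilde J_y$. Hence
\begin{equation}\label{var}
\partial_\delta\big(\tilde J(\delta,y)-J(t+\delta,y)\big)\big|_{\delta=0}=-\Pi\big(t,y,\theta J(t,y)\big).
\end{equation}
Let $\theta\le1$, so that $(A_x)^r=A_{x+r}$. Choose $x$ and $a$ with $\tilde u(\delta,x)=U(T,a)=y$. Differentiating \eqref{iso} at $r=0$ gives $\tilde J(\delta,y)\ge J(t+\delta,y)$. By \eqref{var}, this proves \eqref{C}.

Next apply \eqref{iso} to two terminal half-spaces with directions $e$ and $e'$, in both orders. Their slope functions must coincide, so \eqref{J} gives $(K_e(J)-K_{e'}(J))J_y=0$. The regular values of $J(t,\cdot)$ are dense in $(0,\max J(t,\cdot))$ by Sard's theorem. Also $\max J(t,\cdot)\to\infty$ as $t\downarrow0$, because $U(t,\cdot)$ tends to a step. Hence $K_e=K_{e'}$, and $\pi$ does not depend on $e$. This is \eqref{form} with $\sigma(z):=\lim_{s\downarrow0}g(sz)/s$.
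\end{proof}

\paragraph{2.4 Travelling waves.}
It remains to extract explicit information from \eqref{C}.

\begin{lemma}\label{nec}
\begin{itemize}
\item[(a)] If \eqref{C} holds for all digitals, or for all calls, then $\pi$ is concave.
\item[(b)] If \eqref{C} holds for all digitals and $g$ is Lipschitz, then $\pi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z>0$. By \eqref{id}, condition \eqref{C} implies that, wherever $J>z$,
\begin{equation}\label{kappa}
\partial_tJ\le\kappa(J)J_y,\qquad\kappa(s):=\frac{z^2s^2\big(\pi'(z)-\pi'(s)\big)}{s^2-z^2}.
\end{equation}

(a) Suppose $\pi'(z)<\pi'(j)$ for some $0<z<j$. Choose $\eps>0$ and $j'\in(z,j)$ such that $\kappa\le-\eps$ on $[j',j]$. Whenever $J\in[j',j]$ we have $\partial_tJ+\eps J_y\le0$. This follows from \eqref{kappa} if $J_y\ge0$, and from $\partial_tJ\le0$ otherwise. Along a line $y=\eps(t-t_0)$ with $t_0>0$, the function $J$ starts from $0$ and so cannot cross $[j',j]$. Therefore
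\begin{equation}\label{bar}
J(t,y)\le j\qquad\text{for all }y\in I\text{ with }y<\eps t .
\end{equation}
The constants $j$ and $\eps$ do not depend on the height of the digital or the slope of the call.

Since $K(j)>0$ and $K$ is nondecreasing, $\pi$ is strictly increasing on $[j,\infty)$. Put $L:=2j$ and solve
\[
w'=2w\big(\pi(L)-\pi(w)\big),\qquad w(0)=j .
\]
The solution increases from $0$ to $L$ and decays exponentially at $-\infty$. The payoff $\phi(x):=\int_{-\infty}^xw$ has range $(0,\infty)$, and by \eqref{pde} its value function is $\phi(x+tG(L)/L)$. So its slope function $J^\phi$ does not depend on $t$, and it tends to $2j$ as $y\to\infty$.

On the other hand, $J^\phi$ satisfies \eqref{bar}. In the case of calls this follows directly from Lemma \ref{steep}. In the case of digitals, apply that lemma to $\phi\wedge\lambda$ and let $\lambda\to\infty$. As $t$ is arbitrary, $J^\phi\le j$, a contradiction.

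(b) Here $\pi$ is bounded and nondecreasing. If $\pi\neq0$, there are $0<z<j$ with $\pi'(z)>\pi'(j)$. Choose $\eps>0$ and $j'\in(z,j)$ with $\kappa\ge\eps$ on $[j',j]$. As above, $\partial_tJ-\eps J_y\le0$ whenever $J\in[j',j]$. Following the lines $y=\lambda-\eps(t-t_0)$, we find $J(t,y)\le j$ for $y>\lambda-\eps t$.

Let $w>0$ solve $w'=-2(w+G(w))$, and put $\phi(x):=-\int_x^\infty w$. Then $\phi(x-t)$ solves the equation in \eqref{pde}. As $x\to-\infty$, $w$ tends to infinity, at most exponentially. Let $u^\lambda$ be the value function of the payoff $\phi\vee(-\lambda)$. By Lemma \ref{steep} and cash-additivity, $u^\lambda(t,\cdot)\vee(-\eps t)$ is $j$-Lipschitz. Since $g$ is Lipschitz, stability of \eqref{bsde} gives $u^\lambda(t,x)\to\phi(x-t)$ as $\lambda\to\infty$. So $\phi\vee(-\eps t)$ is $j$-Lipschitz for every $t$. This is impossible, as $w$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
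Part (i) follows from Proposition \ref{crit} and Lemma \ref{nec}(a). Part (ii) follows from Proposition \ref{crit} and Lemma \ref{suff}. In (iii), sufficiency is (ii) with $\pi=0$, and necessity follows from Proposition \ref{crit} and Lemma \ref{nec}(b). The last statements hold because $K'(s)=sG''(s)$, and because $\pi(s)=s^{m-1}$ when $g=|z|^m$ with $m>1$.
\end{proof}

\begin{example}\label{coh}
Let $g$ be the support function of a compact convex set $\Theta\ni0$. Then $\rho_T(1_A)$ is the largest probability of $A$ over all $\Theta$-valued drifts. With $\Phi$ the normal distribution function, $U(t,x)=\lambda\Phi((x+tg(e))/\sqrt t)$. So Theorem \ref{main} gives
\begin{equation}\label{gauss}
\Phi^{-1}\big(\rho_T(1_{A^r})\big)\ge\Phi^{-1}\big(\rho_T(1_A)\big)+r/\sqrt T .
\end{equation}
There is no loss in the constant, whatever the size of $\Theta$ or the dimension. The individual measures $Q^q$ need not satisfy this inequality, as is seen from $d=1$, $q_t=\operatorname{sign}(W_t)$ and $A=\{W_T>0\}$.
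\end{example}

\begin{example}
Part (ii) applies to $\pi(s)=s^a$ with $0<a\le1$, to $\pi(s)=\log(1+s)$, and to their positive linear combinations. The function $\pi(s)=s/(1+s)$ is also concave, but by (iii) it does not give an isoperimetric risk measure. So the second hypothesis in (ii) cannot simply be dropped.
\end{example}

Inequality \eqref{bob} plays the role of Bobkov's functional form of Gaussian isoperimetry \cite{Bob}. For the linear expectation, Bobkov's inequality has a semigroup proof due to Bakry and Ledoux \cite{BaL}, and martingale proofs due to Capitaine, Hsu and Ledoux \cite{CHL} and Barthe and Maurey \cite{BM}. Proposition \ref{transfer} descends from these arguments. They rely on the identity $FF''=-1$ for the Gaussian isoperimetric function $F$. For a general generator the slope function is neither explicit nor self-similar, and \eqref{C} replaces that identity.

\begin{remark}
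If $g$ is not Lipschitz, $\pi$ is concave and $K$ is not convex, we have no criterion more explicit than Proposition \ref{crit}. The necessity statements concern the norm $\|\cdot\|_1$, and we do not claim them for the uniform norm. We also leave open the cases of equality, and the shape of the extremal sets when terminal half-spaces are not extremal.
\end{remark}

\section{Applications}\label{sec3}

\paragraph{3.1 Steering costs.}
The asymptote of the liquidity risk profile of $1_A$ defines the set function
\[
c(A):=\lim_{\lambda\to\infty}\big(\lambda-\rho_T(\lambda1_A)\big)=\lim_{\eps\downarrow0}\ \inf\{\alpha(q):Q^q(A)\ge1-\eps\}.
\]
Both limits are increasing. They agree because $\lambda-\rho_T(\lambda1_A)=\inf_q(\alpha(q)+\lambda Q^q(A^c))$. Thus $c(A)$ is the cost of steering Brownian motion into $A$, measured by the penalty that appears in the transport-type inequalities of \cite{Tan}. For $g=|z|^2/2$ it equals $-\log P(A)$. The next result does not require $\pi$ to be concave, and $g$ may grow arbitrarily fast.

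\begin{theorem}\label{cost}
Let $g$ have the form \eqref{form} with $s^2\pi'(s)$ convex. For every Borel set $A$, every terminal half-space $H$ and every $r>0$,
\[
c(A)\le c(H)<\infty\quad\Longrightarrow\quad c(A^r)\le c(H^r).
\]
\end{theorem}

\begin{proof}
Write $H_x:=\{x+e\cdot W_T>0\}$ and $H=H_a$. Put $v_L(x):=\rho_T(-L(x+e\cdot W_T)^-)$. By the proof of Lemma \ref{suff}, each $v_L$ is concave. As $L\to\infty$, these functions decrease to a concave nondecreasing function $v:\R\to[-\infty,0)$. For $\eps>0$,
\begin{equation}\label{v}
v(x-\eps)\le-c(H_x)\le v(x).
\end{equation}
The first inequality follows from $(x-\eps+e\cdot W_T)^-\ge\eps1_{H_x^c}$. The second follows from $L(x+e\cdot W_T)^-\wedge n\le n1_{H_x^c}$, letting $n\to\infty$ by Lemma \ref{lip}.

Let $y:=-c(H)$ and $0<\eps<r/3$. We claim that $v(a-2\eps)<y$. Otherwise, by \eqref{v}, both $v_L(a-2\eps)$ and $v_L(a-\eps)$ decrease to $y$. For $L\ge1$, the values of $v_L$ on $[a-2\eps,a-\eps]$ then lie in the compact interval $[y,v_1(a)]\subset(-\infty,0)$. Lemma \ref{steep}, with $\tilde\psi(x)=-x^-$, bounds $v_L'$ from below there by a positive constant independent of $L$. This is a contradiction.

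Let $X$ be as in \eqref{dist}. For large $L$,
\[
\rho_T(-LX^-)\ge\rho_T(-Lr1_{A^c})\ge-c(A)\ge y\ge v_L(a-2\eps).
\]
Lemma \ref{suff} and Proposition \ref{transfer}, applied to the put, give
\[
\rho_T\big(-L\eps1_{(A^r)^c}\big)\ge\rho_T\big(-L(X+r-\eps)^-\big)\ge v_L(a+r-3\eps).
\]
Letting $L\to\infty$ yields $-c(A^r)\ge v(a+r-3\eps)$. By \eqref{v}, the concave function $v$ is finite on $[a,\infty)$, so it is continuous at $a+r$. Hence $-c(A^r)\ge v(a+r)\ge-c(H^r)$.
\end{proof}

\begin{example}
For $1<p<\infty$, the penalty $\alpha(q)=E_{Q^q}[\int_0^T|q_t|^p\,dt]$ corresponds to a multiple of $|z|^{p/(p-1)}$. So Theorem \ref{cost} applies, and $p=2$ is the Gaussian case.

Here every terminal half-space has finite cost. Let $t_k:=T(1-2^{-k})$, and let $\xi_k$ be the increment of the driving Brownian motion over $[t_{k-1},t_k]$ in direction $e$. On $(t_k,t_{k+1}]$ use the drift $(|\xi_k|-k^{-2})^+e/(t_{k+1}-t_k)$. Its cost is finite, by the Gaussian tails of the $\xi_k$. After adding a large constant drift in direction $e$, the path lies in $H$ almost surely. Truncation gives bounded drifts with bounded cost and $Q^q(H)\to1$.
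\end{example}

\paragraph{3.2 Deviation inequalities.}
Let $X$ be a Borel $1$-Lipschitz claim and $B:=a+e\cdot W_T$. Note that $\{X>r\}^r\subset\{X>0\}$ and that $U(T,\cdot)$ is continuous and strictly increasing. So if $\rho$ is isoperimetric, then for all $\lambda,r>0$,
\[
\rho_T(\lambda1_{\{X>0\}})\le\rho_T(\lambda1_{\{B>0\}})\quad\Longrightarrow\quad\rho_T(\lambda1_{\{X>r\}})\le\rho_T(\lambda1_{\{B>r\}}).
\]
In Example \ref{coh}, $\rho_T(1_{\{X>m\}})\le\frac12$ thus implies $\rho_T(1_{\{X>m+r\}})\le1-\Phi(r/\sqrt T)$.

For stop-loss risks, concavity of $\pi$ alone is the exact condition. Convex orders for diffusions under $g$-expectations were studied by Ly and Privault \cite{LP}. In the next result the claim may be path-dependent, and the hypothesis involves a single value of the risk measure.

\begin{proposition}
Let $g$ have the form \eqref{form}. Then $\pi$ is concave if and only if
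\begin{equation}\label{stop}
\rho_T(\lambda X^+)\le\rho_T(\lambda B^+)\quad\Longrightarrow\quad\rho_T\big(\lambda(X-r)^+\big)\le\rho_T\big(\lambda(B-r)^+\big)
\end{equation}
for all $T,\lambda,r>0$, all $1$-Lipschitz $X$ and all $B=a+e\cdot W_T$. In that case,
\begin{equation}\label{profile}
\rho_T(\lambda X)\le\lambda a+Tg(\lambda e)\quad\Longrightarrow\quad\rho_T\big(\lambda(X-k)^+\big)\le\rho_T\big(\lambda(B-k)^+\big)\quad\text{for all }k\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi$ be concave. If the conclusion of \eqref{stop} fails, then $\rho_T(\lambda(X-r)^+)\ge\rho_T(\lambda(B-r+\eps)^+)$ for some $\eps>0$. Lemma \ref{suff} and Proposition \ref{transfer} then give $\rho_T(\lambda X^+)\ge\rho_T(\lambda(B+\eps)^+)>\rho_T(\lambda B^+)$. This proves \eqref{stop}.

Conversely, apply \eqref{stop} to the linear claims in \eqref{two} with $\theta\le1$. The computation leading to \eqref{var}, with the call in place of the digital, shows that every call satisfies \eqref{C}. By Lemma \ref{nec}(a), $\pi$ is concave.

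For \eqref{profile}, note that $\rho_T(\lambda B)=\lambda a+Tg(\lambda e)$. By Lemma \ref{lip}, $\rho_T(\lambda(X+n)^+)-\lambda n\to\rho_T(\lambda X)$ as $n\to\infty$. So, for $\eps>0$ and large $n$, the hypothesis of \eqref{stop} holds for $X+n$ and $B+\eps+n$. Take $r=n+k$ and let $\eps\downarrow0$.
\end{proof}

Thus a bound on the liquidity risk profile at one position size controls all stop-loss risks at that size. The resulting bounds are attained by $X=B$.

\paragraph{3.3 Cameron--Martin neighbourhoods.}
Put $\|h\|_2:=(T\int_0^T|\dot h_t|^2\,dt)^{1/2}\ge\|h\|_1$. Using this norm makes $A^r$ smaller and leaves $H^r$ unchanged. It therefore gives a stronger form of \eqref{iso}, which for $g=0$ is the one in \cite{Bor}.

\begin{theorem}\label{CM}
Assume (A1) and (A2). Then $\rho$ is isoperimetric for $\|\cdot\|_2$-neighbourhoods if and only if $g(z)=\sigma(z)+\frac\gamma2|z|^2$ with $\sigma$ sublinear and $\gamma\ge0$. In particular, \eqref{gauss} holds for these neighbourhoods when $g$ is sublinear.
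\end{theorem}

\begin{proof}
\emph{Necessity.} By Theorem \ref{main}, $g$ has the form \eqref{form}. Use the sets \eqref{two} with arbitrary $\theta>0$. Now $(A_x)^r=A_{x+r'}$ with $r'=r\sqrt{(t+\theta^2\delta)/T}$, so
\[
\sqrt{t+\theta^2\delta}\ \tilde J(\delta,y)\ge\sqrt{t+\delta}\ J(t+\delta,y).
\]
Differentiate at $\delta=0$, use \eqref{var} and put $z=\theta J$. This gives
\[
\big(K(z)-K(J)\big)J_y\ge-\tfrac12(z^2-J^2)\Big(J_{yy}+\frac1{tJ}\Big)\qquad\text{for all }z>0 .
\]
Let $j\in(0,\max J(t,\cdot))$ be a regular value of $J(t,\cdot)$. As $J$ vanishes at both endpoints, $j$ is attained at a point with $J_y>0$ and at a point with $J_y<0$. So there are constants $c_1,c_2$ with
\[
c_1(z^2-j^2)\le K(z)-K(j)\le c_2(z^2-j^2)\qquad\text{for all }z>0 .
\]
Since $z^2-j^2$ takes both signs, $c_1=c_2$. As $K(0)=0$, we get $K(z)=c_1z^2$ and $\pi(s)=c_1s$.

\emph{Sufficiency.} Here $K(s)=\gamma s^2/2$. If $\gamma>0$, then
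\[
U(t,x)=\frac1\gamma\log\Big(1+(e^{\gamma\lambda}-1)\,\Phi\Big(\frac{x+t\sigma(e)}{\sqrt t}\Big)\Big),
\]
and for $\gamma=0$ the function $U$ is given in Example \ref{coh}. In both cases $J(t,y)=F(y)/\sqrt t$ for some function $F$, and \eqref{J} becomes $F''+\gamma F'=-1/F$.

We follow the proof of Proposition \ref{transfer} with $u=U$, changing the process $N$ in the spirit of \cite{CHL}. Let $X$ be smooth with $\int_0^T|D_tX|^2\,dt\le T$. Now take for $L$ a bound on $|U_x(s,X+b)D_tX|$, so that again $|Z|\le L$. With $Y,Z,Q,R$ as before, put
\[
C_t:=E_Q\Big[R_T\Big(s+\int_t^T|D_\tau X|^2\,d\tau\Big)\,\Big|\,\F_t\Big],\qquad V_t:=\sqrt{R_tC_t}.
\]
These processes are bounded and bounded away from zero. By \eqref{deriv} and the Cauchy--Schwarz inequality, the $Q$-drift of $C$ is
\[
-E_Q\big[R_T|D_tX|^2\,\big|\,\F_t\big]\le-|Z_t|^2/R_t .
\]
Since $R$ is a martingale and the geometric mean is concave, the drift of $V$ is at most $-|Z_t|^2/(2V_t)$. The drift of $F(Y)$ is $-|Z_t|^2/(2F(Y_t))+o(1)$. Hence $N:=F(Y)-V$ has drift at least $-o(1)$ whenever $N>0$. Also $V_T=\sqrt s\,R_T=F(Y_T)$, so $N_T=0$. Stopping as before gives
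\[
F(Y_0)\le V_0+o(1)\le\sqrt{s+T}\,R_0+o(1).
\]
This is \eqref{bob}, so \eqref{cross} holds for $X$.

By the approximation in Section 2.1, every claim that is $1$-Lipschitz for $\|\cdot\|_2$ is an $L^2$-limit of such smooth claims. Moreover, $\rho_T$ is $L^2$-continuous on claims with values in $[0,\lambda]$. Indeed, only drifts with $\alpha(q)\le\lambda$ matter for these claims in \eqref{rho}. Since $g$ grows at most quadratically, the corresponding densities have bounded entropy and are uniformly integrable. So \eqref{cross} extends to all claims that are $1$-Lipschitz for $\|\cdot\|_2$. The sufficiency part of Proposition \ref{crit}, with $\|\cdot\|_2$ in \eqref{dist}, completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BaL} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
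\bibitem{BM} F.~Barthe and B.~Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.
\bibitem{BT} D.~Bartl and L.~Tangpi. Functional inequalities for forward and backward diffusions. \emph{Electron. J. Probab.} 25, 2020.
\bibitem{BL} E.~Bayraktar and F.~R.~Lim. Adapted transport inequalities in continuous time. arXiv:2611.21815, 2026.
\bibitem{Bob} S.~G.~Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 1997.
\bibitem{Bor} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{CHL} M.~Capitaine, E.~P.~Hsu and M.~Ledoux. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. \emph{Electron. Commun. Probab.} 2, 1997.
\bibitem{CN} P.~Cheridito and K.~Nam. BSDEs with terminal conditions that have bounded Malliavin derivative. \emph{J. Funct. Anal.} 266, 2014.
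\bibitem{DHB} F.~Delbaen, Y.~Hu and X.~Bao. Backward SDEs with superquadratic growth. \emph{Probab. Theory Related Fields} 150, 2011.
\bibitem{DKRT} S.~Drapeau, M.~Kupper, E.~Rosazza Gianin and L.~Tangpi. Dual representation of minimal supersolutions of convex BSDEs. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C.~Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1997.
\bibitem{GK} A.~Greco and B.~Kawohl. Log-concavity in some parabolic problems. \emph{Electron. J. Differential Equations}, No.~19, 1999.
\bibitem{KPP} A.~Kolmogorov, I.~Petrovskii and N.~Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull. Univ. \'Etat Moscou, S\'er. A} 1, 1937.
\bibitem{Kor} N.~J.~Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.} 32, 1983.
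\bibitem{KS} M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Math. Financ. Econ.} 2, 2009.
\bibitem{Lac} D.~Lacker. Liquidity, risk measures, and concentration of measure. \emph{Math. Oper. Res.} 43, 2018.
\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{LP} S.~Ly and N.~Privault. Stochastic ordering by $g$-expectations. arXiv:2005.12580, 2020.
\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{RG} E.~Rosazza Gianin. Risk measures via $g$-expectations. \emph{Insurance Math. Econom.} 39, 2006.
\bibitem{ST} V.~N.~Sudakov and B.~S.~Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 1978 (Russian original 1974).
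\bibitem{Tan} L.~Tangpi. Concentration of dynamic risk measures in a Brownian filtration. \emph{Stochastic Process. Appl.} 129, 2019. arXiv:1805.09014.
\end{thebibliography}

\end{document}
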